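# Optimal Sensing for the Oracle Receiver with Independent, Non-Uniform Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how well the oracle receiver of compressed sensing can perform when the sensing matrix is chosen freely and the coefficients are not identically distributed. The coefficients are independent and conditionally Gaussian, and the oracle reveals their variances. For a sparse signal, it reveals the support.

Under Gaussian input noise and white Gaussian measurement noise, we prove an inequality for every matrix, size and signal-to-noise ratio. Each coefficient uses an explicit fraction of a measurement, determined by its own prior, power and error, and these fractions sum to at most the number of measurements.

For finitely many classes of coefficients and signal length $N\to\infty$, the inequality describes the achievable region exactly, also under a Gaussian matrix perturbation with entry variance $O(1/N)$. Measuring the classes separately is therefore optimal. On the boundary of the region it is also necessary, provided the classes carry distinct positive loads. For suitable two-class sparse priors at high SNR, every tight frame loses an arbitrarily large factor.

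**Keywords:** Compressed Sensing, Oracle Receiver, Sensing Matrix Design, Non-Uniform Sparsity, Determinantal Measures

## 1 Introduction

A compressed sensing system observes a signal $\mathbf x\in\mathbb R^N$ through $M$ noisy measurements
$$\mathbf y=\mathbf A\mathbf x+\mathbf n .$$
The standard benchmark for recovery is the oracle receiver, which is told the support of $\mathbf x$. Coluccia et al. [6] computed its least-squares error for Gaussian matrices. Song, Chen and Gu [15] studied Bernoulli matrices in the completely perturbed model
$$\mathbf y=(\mathbf A+\mathbf E)(\mathbf x+\mathbf e)+\mathbf n, \tag{1}$$
which includes a matrix perturbation $\mathbf E$ and the input noise $\mathbf e$ responsible for noise folding [3]. With $K$ nonzero coefficients and $\gamma=M/K$, measurement noise enters their lower bound with coefficient $1/\gamma$. It enters the Gaussian formula with coefficient about $1/(\gamma-1)$.

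These results describe particular ensembles. A limit on the whole system must also optimize over $\mathbf A$. For uniformly distributed supports, tight frames have been proposed as designs [4], and equiangular tight frames have been conjectured to be asymptotically optimal [9, 10].

Most signals are far from uniform. A coarse wavelet coefficient, for example, is much more likely to be active than a fine one. A common response is to divide the coefficients into levels and give each level its own measurements [8, 16]; see also [1]. It is not evident that this is optimal, since a dense matrix lets all levels share all dimensions.

This article solves the design problem for the oracle receiver with independent, conditionally Gaussian coefficients.

1. For $\mathbf E=\mathbf 0$, every matrix satisfies an additive dimension inequality. Each coefficient may have its own prior (Proposition 1).
2. For finitely many levels and $N\to\infty$, this inequality is the only constraint, and block-diagonal matrices attain it (Proposition 2). This gives the optimal error and the optimal allocation of measurements (Corollary 1).
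3. At high SNR, tight frames can lose a factor approaching $\gamma/(\gamma-1)$ (Corollary 2).
4. When the levels carry distinct positive loads, every matrix that asymptotically attains the inequality is asymptotically block diagonal, after a rotation of the measurement space (Proposition 3).

The main tool is an entropy inequality for random linearly independent sets of vectors (Proposition 4).

We use the following notation. The columns of $\mathbf A$ are $\mathbf a_i$, and $\mathbf A_T$ consists of the columns indexed by $T$. For $i\notin T$, write $T+i=T\cup\{i\}$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^{\top}\mathbf Y)$. Logarithms are natural.

## 2 Problem Modeling

An orthonormal sparsity basis can be absorbed into $\mathbf A$, so we take it to be the standard basis. The indices are partitioned into levels $I_1,\dots,I_L$ of sizes $N_1,\dots,N_L$. Levels of size one are allowed.

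Let $v_1,\dots,v_N\ge0$ be independent, identically distributed within each level, with $0<\mathbb E v_i^2<\infty$. Given $\mathbf v$, the coefficients $x_i\sim\mathcal N(0,v_i)$ are independent. In the *sparse case*, $v_i=s_l>0$ with probability $p_l\in(0,1)$ and $v_i=0$ otherwise, for $i\in I_l$. Other laws of $v_i$ model compressible signals.

In (1), the entries of $\mathbf e$, $\mathbf n$ and $\mathbf E$ are independent centered Gaussians, independent of $(\mathbf v,\mathbf x)$. Their variances are $\sigma_{e,l}^2\ge0$ on level $l$, $\sigma_n^2>0$ and $\sigma_E^2\ge0$. Input noise is present on all coordinates, including those outside the support. Put
$$\sigma^2=\sigma_n^2+\sigma_E^2\,\mathbb E\|\mathbf x+\mathbf e\|_2^2,\qquad \xi_i=v_i+\sigma_{e,l}^2\quad(i\in I_l).$$

The matrix $\mathbf A\in\mathbb R^{M\times N}$ is fixed before $\mathbf v$ is drawn. The oracle receiver knows $\mathbf A,\mathbf y,\mathbf v$, but not $\mathbf E$. The power and the error on level $l$ are
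$$P_l(\mathbf A)=\frac{\|\mathbf A_{I_l}\|_F^2}{N_l\sigma^2},\qquad \mathrm{mse}_l(\mathbf A)=\frac1{N_l}\sum_{i\in I_l}\mathbb E\big(x_i-\mathbb E[x_i\mid\mathbf y,\mathbf v]\big)^2 .$$

In the *asymptotic regime*, $L$, the laws on the levels and $\sigma_n$ are fixed, while
$$N\to\infty,\qquad N_l/N\to\nu_l>0,\qquad M=O(N),\qquad \sigma_E^2=O(1/N).$$
The last condition keeps $\sigma^2$ bounded.

## 3 Main Result

Let $(v,\xi)$ have the law of $(v_i,\xi_i)$ on level $l$. For $t\ge0$, define
$$\varphi_l(t)=\mathbb E\Big[v-\frac{tv^2}{1+t\xi}\Big],\qquad u_l(t)=\mathbb E\frac{t\xi}{1+t\xi},\qquad h_l(t)=t\,(1-u_l(t)).$$
Thus $\varphi_l(t)$ is the oracle error of one coefficient measured alone with power $t$. It is strictly decreasing and convex. For $0<t\le P$, define the *dimension cost*
$$m_l(t,P)=\frac{u_l(t)}{1-h_l(t)/P}\in\big(u_l(t),1\big],$$
and set $m_l(0,P)=0$ for $P\ge0$.

**Proposition 1.** *(Dimension inequality) Let $\mathbf E=\mathbf 0$, let $\mathbf A\in\mathbb R^{M\times N}$ be arbitrary, and write $P_l=P_l(\mathbf A)$. There are unique $t_l\in[0,P_l]$ with $\mathrm{mse}_l(\mathbf A)=\varphi_l(t_l)$, and*
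$$\boxed{\ \sum_{l=1}^L N_l\,m_l(t_l,P_l)\le M.\ } \tag{2}$$

*Proof.* See Appendix 9.6. □

**Remark 1.** The cost $m_l$ increases with $t$. Hence (2) constrains every receiver, with or without an oracle. The cost equals one when $t=P$, that is, when a coefficient suffers no interference from the others.

Call $(\rho,(P_l),(D_l))$ *achievable* if, in the asymptotic regime, some sequence of matrices satisfies
$$\limsup M/N\le\rho,\qquad \limsup P_l(\mathbf A)\le P_l,\qquad \limsup\mathrm{mse}_l(\mathbf A)\le D_l\quad\text{for all }l.$$

**Proposition 2.** *(Achievable region) In the asymptotic regime of model (1), $(\rho,(P_l),(D_l))$ is achievable if and only if there are $t_l\in[0,P_l]$ with*
$$\varphi_l(t_l)\le D_l\ \text{ for all }l,\qquad \sum_l\nu_l\,m_l(t_l,P_l)\le\rho .$$
*Every such point is achieved by block-diagonal matrices. A level with $t_l>0$ receives $(m_l+o(1))N_l$ orthogonal rows of squared norm $\sigma^2g_l$, where $m_l=m_l(t_l,P_l)$ and $g_l=P_l/m_l$.*

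*Proof.* See Appendix 9.7. □

**Corollary 1.** *(Optimal design) Fix $\rho,\mathcal P>0$. In the asymptotic regime, the least oracle error per coefficient among matrices with $M\le\rho N$ and $\|\mathbf A\|_F^2\le\mathcal PN\sigma^2$ converges to*
$$D^*(\rho,\mathcal P)=\min\Big\{\sum_l\nu_l\varphi_l(t_l):\ 0\le t_l\le P_l,\ \sum_l\nu_lP_l\le\mathcal P,\ \sum_l\nu_lm_l(t_l,P_l)\le\rho\Big\}. \tag{3}$$
*For every minimizer there is $\kappa\ge0$ such that each level with $t_l>0$ has*
$$m_l=\min\Big\{1,\ u_l(t_l)+\sqrt{u_l(t_l)h_l(t_l)/\kappa}\Big\}, \tag{4}$$
*where $\kappa=0$ means $m_l=1$.*

*Proof.* See Appendix 9.7. □

**Remark 2.** Problem (3) is convex in the variables $D_l=\varphi_l(t_l)$ and $P_l>0$. Indeed, $m=u+(\sqrt{uh})^2/(P-h)$, and Lemma 2 shows that $u$, $h$ and $\sqrt{uh}$ are convex functions of $D$.

Let $D^{\rm tight}(\rho,\mathcal P)$ be the lower limit of the least error under the same budgets, when $\mathbf A\mathbf A^{\top}$ must be a multiple of the identity. The column norms may be unequal.

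**Corollary 2.** *(High SNR) Consider the sparse case without input noise, and suppose $\gamma=\rho/\sum_l\nu_lp_l>1$. Then*
$$\lim_{\mathcal P\to\infty}\mathcal P D^*=\min_{\substack{p_l<m_l\le1\\ \sum\nu_lm_l\le\rho}}\left(\sum_l\nu_l\sqrt{\frac{p_l(1-p_l)m_l}{m_l-p_l}}\right)^2, \tag{5}$$
*whereas*
$$\liminf_{\mathcal P\to\infty}\mathcal P D^{\rm tight}\ge\frac{\gamma}{\gamma-1}\Big(\sum_l\nu_l\sqrt{p_l(1-p_l)}\Big)^2. \tag{6}$$
*For every $\gamma>1$, there are two-level priors for which the ratio of the right side of (6) to (5) is arbitrarily close to $\gamma/(\gamma-1)$.*

*Proof.* See Appendix 9.8. □

Call $u_l(t_l)/m_l$ the *load* of level $l$. In the sparse case at high SNR without input noise, it is the number of active coefficients per measurement on that level.

**Proposition 3.** *(Necessity of separation) In the asymptotic regime, suppose that*
$$P_l(\mathbf A)\to P_l,\qquad \mathrm{mse}_l(\mathbf A)\to\varphi_l(t_l),\qquad M/N\to\sum_l\nu_lm_l,$$
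*where $0<t_l\le P_l<\infty$ and $m_l=m_l(t_l,P_l)$. Suppose the loads are pairwise distinct. Then there are orthogonal projections $\mathbf\Pi_1,\dots,\mathbf\Pi_L$ on $\mathbb R^M$, with mutually orthogonal ranges, such that*
$$\big\|\mathbf A_{I_l}\mathbf A_{I_l}^{\top}-\sigma^2g_l\mathbf\Pi_l\big\|_*=o(N),\qquad g_l=P_l/m_l .$$

*Proof.* See Appendix 9.9. □

Thus all but $o(N)$ of the energy of each level lies in a subspace of its own.

## 4 Background

### 4.1 Determinantal measures

Let $\mathbf\Xi=\operatorname{diag}(\xi_i)$ and $\xi^T=\prod_{i\in T}\xi_i$. The following expansion is standard.

**Lemma 1.** *([11])*
$$Z:=\det(\mathbf I+\mathbf A\mathbf\Xi\mathbf A^{\top})=\sum_T\xi^T\det(\mathbf A_T^{\top}\mathbf A_T).$$
*The summands divided by $Z$ therefore form a probability measure on linearly independent sets of columns, including the empty set.*

### 4.2 Entropy and Gaussian inequalities

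For $a\ge0$ and $b>0$,
$$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2\ge0. \tag{7}$$
The log-sum inequality states that $(\mathbb Ea)\log(\mathbb Ea/\mathbb Eb)\le\mathbb E[a\log(a/b)]$ for nonnegative random variables.

For probability measures, we use Pinsker's inequality $\|\mathbb P-\mathbb Q\|_1\le\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$ and the data-processing bound
$$\mathbb P(B)\log\frac1{\mathbb Q(B)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2. \tag{8}$$
Anderson's inequality [2] states that, among balls of a given radius, the centered one has the largest probability under a centered Gaussian law.

## 5 Theoretical Analysis

Unless stated otherwise, $\mathbf E=\mathbf 0$ in this section and in the appendix, and we rescale so that $\sigma=1$. Define
$$\mathbf R=(\mathbf I+\mathbf A\mathbf\Xi\mathbf A^{\top})^{-1},\qquad \delta_i=\mathbf a_i^{\top}\Big(\mathbf I+\sum_{j\ne i}\xi_j\mathbf a_j\mathbf a_j^{\top}\Big)^{-1}\mathbf a_i .$$
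The variable $\delta_i\in[0,\|\mathbf a_i\|_2^2]$ is independent of $v_i$, and
$$\mathbf a_i^{\top}\mathbf R\mathbf a_i=\frac{\delta_i}{1+\xi_i\delta_i}.$$
The posterior variance of $x_i$ is $v_i-v_i^2\mathbf a_i^{\top}\mathbf R\mathbf a_i$. Therefore
$$\mathrm{mse}_l=\frac1{N_l}\sum_{i\in I_l}\mathbb E\varphi_l(\delta_i). \tag{9}$$
By Jensen's inequality, this lies in $[\varphi_l(P_l),\varphi_l(0)]$. So $t_l\in[0,P_l]$ exists and is unique, and $t_l>0$ exactly when $P_l>0$.

We always have $\sum_i\xi_i\mathbf a_i^{\top}\mathbf R\mathbf a_i=M-\operatorname{tr}\mathbf R$. If $\mathbf A\mathbf A^{\top}=g\mathbf I$, then also $\sum_i\mathbf a_i^{\top}\mathbf R\mathbf a_i=g\operatorname{tr}\mathbf R$, and hence
$$\sum_i\frac{(1+g\xi_i)\delta_i}{1+\xi_i\delta_i}=gM. \tag{10}$$

### 5.1 Lower Bound

For an arbitrary matrix, the $\delta_i$ need not concentrate. The first step controls their fluctuations. Dropping the level index, put
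$$\alpha(s)=\mathbb E\frac{\xi}{1+s\xi},\qquad\beta(s)=\mathbb E\frac1{1+s\xi},\qquad w(s)=\frac{\alpha(s)}{\beta(s)}.$$
Then $u=s\alpha$, $h=s\beta$ and $u=wh$.

**Lemma 2.** *The functions $u$, $h$ and $\sqrt{uh}$ are convex as functions of $\varphi$. If $\delta\ge0$ is a bounded random variable with $\mathbb E\varphi(\delta)=\varphi(t)$, then $\mathbb Eu(\delta)\ge u(t)$, $\mathbb Eh(\delta)\ge h(t)$, and*
$$\mathbb E\Big[u(\delta)\Big(1+\log\frac{w(t)}{w(\delta)}\Big)\Big]\ge u(t). \tag{11}$$

*Proof.* See Appendix 9.1. □

The second step is geometric. Let $(\mathbf b_i)$ be a finite family of unit vectors in $\mathbb R^M$. Let $d_i(T)$ be the squared distance from $\mathbf b_i$ to $\operatorname{span}(\mathbf b_j:j\in T)$. Let $U$ be a random index set whose law $\mu$ is positive exactly on the linearly independent sets. Define
$$\pi_i=\mathbb P(i\in U),\qquad z_i=\sum_{T\not\ni i}\frac{\mu(T+i)}{\pi_i}\log\frac{\mu(T+i)}{\pi_i\,\mu(T)\,d_i(T)}, \tag{12}$$
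omitting terms with $\mu(T+i)=0$. The log-sum inequality gives $z_i\ge-\log(1-\pi_i)>0$.

**Proposition 4.** *(Entropy inequality) For arbitrary $r_i>0$ and $\omega_i=\pi_i(1+1/r_i)$,*
$$\sum_i\omega_i-\sum_i\frac{\omega_i}{r_i}\big(z_i-\log(1+r_i)\big)\le M .$$
*In particular, taking $r_i=e^{z_i}-1$ gives $\sum_i\pi_i/(1-e^{-z_i})\le M$.*

*Proof.* See Appendix 9.2. □

The third step connects this inequality to the receiver. Discard the zero columns, put $\mathbf b_i=\mathbf a_i/\|\mathbf a_i\|_2$, and average the measure of Lemma 1:
$$\mu(T)=\det(\mathbf A_T^{\top}\mathbf A_T)\,\mathbb E[\xi^T/Z]. \tag{13}$$
This law is positive exactly on the independent sets. On a level with $P_l>0$, put
$$r_l=\frac{P_l}{h_l(t_l)}-1>0,\qquad q_i=\frac{u_l(t_l)\|\mathbf a_i\|_2^2}{P_l}\quad(i\in I_l).$$
Note that $m_l(t_l,P_l)=u_l(t_l)(1+1/r_l)$.

**Lemma 3.** *For the law (13) and each level with $P_l>0$,*
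$$\sum_{i\in I_l}\pi_i\ge N_lu_l(t_l),\qquad \sum_{i\in I_l}\pi_i\big(z_i-\log(1+r_l)\big)\le-\sum_{i\in I_l}(\sqrt{\pi_i}-\sqrt{q_i})^2 .$$
*Zero columns contribute zero to these sums.*

*Proof.* See Appendix 9.3. □

### 5.2 Upper Bound

The matching construction treats one level at a time. Calculations of this type for Haar matrices are standard (see [18]); a proof is included for completeness.

**Lemma 4.** *Consider one level with $n$ coefficients. Let $0<t\le P$, $m=m(t,P)$ and $g=P/m$. If $k\le n$ and $k/n\to m$, there are $k\times n$ matrices $\mathbf O$ with orthonormal rows such that $\mathrm{mse}(\sqrt g\,\mathbf O)\le\varphi(t)+o(1)$.*

*Proof.* See Appendix 9.4. □

**Remark 3.** In the sparse case, the compressive blocks can be built from scaled $\pm1$ matrices. The error of a tight frame is then a continuous linear spectral statistic of its active columns. A random set of rows of a normalized Sylvester–Hadamard matrix has off-diagonal Gram entries $O(\sqrt{\log n/n})$ with high probability. By [12, Theorem 1.9], randomly subsampling the columns of such an equal-norm tight frame gives the same limiting spectrum as in the Haar case. A level of general size can be split into large blocks of dyadic size, leaving $o(n)$ columns unused.

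### 5.3 Matrix Perturbation

**Lemma 5.** *In the asymptotic regime, replace $\mathbf E(\mathbf x+\mathbf e)+\mathbf n$ in (1) by independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise. Then each $\mathrm{mse}_l(\mathbf A)$ changes by $o(1)$, uniformly in $\mathbf A$.*

*Proof.* See Appendix 9.5. □

## 6 Related work

The closest exact results concern deterministic variances, where the oracle reveals nothing. Lee and Petersen [13] found the optimal linear encoder of a Gaussian vector. Viswanath, Anantharam and Tse [19], building on [17], showed that users with signal-to-interference targets $t_i$ can share $M$ dimensions, with freely chosen signatures and powers, exactly when
$$\sum_i\frac{t_i}{1+t_i}<M .$$
The idea of an additive cost per user comes from these works. Their cost is the case $v_i=1$, $\mathbf e=\mathbf 0$, $P\to\infty$ of ours. In (2), a single matrix must serve all realizations of $\mathbf v$, and the cost depends on the power.

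For random supports, Chen, Rodrigues and Wassell [4] and Shirazinia and Dey [14] use the oracle error as a design criterion and optimize relaxations of it. For one sparse level, equality in (2) gives the MANOVA value discussed in [9, 10, 12]. With several levels, applying a one-level bound to each submatrix lets every level use all $M$ dimensions. The content of (2) is that the costs add, however the column spaces overlap.

Guo and Davies [8] optimize the allocation of samples among bands that are measured separately. Proposition 2 shows that, for the oracle receiver, the restriction to separate measurement loses nothing. Wu and Verdú [21] formulate the optimal linear encoder problem without an oracle, for i.i.d. sources, and determine its phase transition for discrete-continuous mixtures.

The proof of Proposition 4 uses the trace-and-rank argument behind the Welch bound [20]. Following relative entropy while elements are deleted is an idea from the study of log-concave measures and localization [5, 7]. Here each element is deleted on its own schedule, chosen to make the Welch argument sharp on all levels at once.

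## 7 Numerical Results

The values below are evaluations of the formulas, not simulations.

First take $\mathbf A=(1\ \ 1)$, $\sigma_n=1$, $\mathbf e=\mathbf 0$, $\mathbf E=\mathbf 0$, and $v_i$ uniform on $\{0,1\}$. Then $\mathrm{mse}=7/24$ and $t=5/7$. Each coefficient costs $35/73$, so (2) reads $70/73\le1$.

Next take two sparse levels with $p_1=1/2$ and $\gamma=1.2$. The table evaluates (5) at a feasible allocation and compares it with (6).

| $\nu_1$ | $p_2$ | $(m_1,m_2)$ | Separate measurement, at most | Any tight frame, at least |
|---|---|---|---|---|
| $10^{-2}$ | $10^{-3}$ | $(0.55,\ 1.7\times10^{-3})$ | $4.28\times10^{-3}$ | $7.90\times10^{-3}$ |
| $10^{-3}$ | $10^{-5}$ | $(0.56,\ 5.2\times10^{-5})$ | $2.55\times10^{-5}$ | $8.03\times10^{-5}$ |

## 8 Conclusion

For independent, conditionally Gaussian coefficients in finitely many levels, the asymptotic tradeoff among measurements, power and oracle error in model (1) is given exactly by
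$$\sum_l\nu_l\,\frac{u_l(t_l)}{1-h_l(t_l)/P_l}\le\rho .$$
Separate measurement of the levels attains the whole region. It is forced on the boundary when the loads are distinct and positive.

The lower bounds apply to all receivers, but attainability is proved only with the oracle. Dependent supports and colored measurement noise are not covered.

## 9 Appendix

### 9.1 Proof of Lemma 2

*Proof.* Put
$$B_j(s)=\mathbb E\frac{\xi^j}{(1+s\xi)^2}\quad(j=0,1,2),\qquad B(s)=\mathbb E\frac{v^2}{(1+s\xi)^2}.$$
These are positive and finite, and $h'=B_0$, $u'=B_1$, $\varphi'=-B$.

For $s<s'$, the ratio $(1+s\xi)/(1+s'\xi)$ decreases in $\xi$. Reweighting a measure by a decreasing function cannot increase the mean of a nondecreasing function. Hence
$$w,\qquad c_0:=B_1/B_0,\qquad c_1:=B_2/B_1,\qquad B/B_2$$
are all nonincreasing in $s$. For the last ratio, the function being averaged is $(v/\xi)^2=(1-\sigma_e^2/\xi)^2$. Also, $c_0\le c_1$ by Cauchy–Schwarz.

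Since $\alpha=B_1+sB_2$ and $\beta=B_0+sB_1$,
$$\frac{wB_0}{B_2}=\frac{1/c_1+s}{1+sc_0}.$$
For fixed $c_0\le c_1$, the right side is nondecreasing in $s$. It is nonincreasing in $c_0$ and in $c_1$. Thus $wB_0/B_2$ is nondecreasing in $s$, and so is $wB_0/B$. It follows that
$$\frac{u'}B=\frac{B_1}B,\qquad\frac{h'}B=\frac{B_0}B,\qquad\frac{(\sqrt{uh})'}B=\frac{B_1+wB_0}{2\sqrt w\,B}$$
are nondecreasing. As $\varphi'=-B$, this proves the three convexity statements. Jensen's inequality gives the bounds on $\mathbb Eu(\delta)$ and $\mathbb Eh(\delta)$.

Let $f(s)=u(s)\big(1+\log(w(t)/w(s))\big)$. Using $w=u/h$, we obtain for $s>0$
$$\frac{f'(s)}{B(s)}=\frac{B_1(s)}{B(s)}\log\frac{w(t)}{w(s)}+\frac{w(s)B_0(s)}{B(s)}.$$
Put $c=w(t)B_0(t)/B(t)$. The right side is at most $c$ for $s<t$ and at least $c$ for $s>t$. So $f+c\varphi$ is minimized at $t$. Evaluating at $\delta$ and taking expectations gives (11). □

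### 9.2 Proof of Proposition 4

*Proof.* For $0<s\le1$, form $U_s$ by keeping each $i\in U$ independently with probability
$$\tau_i(s)=\frac{(1+r_i)s}{1+r_is}.$$
Its law $\mu_s$ has the same support as $\mu$, and $\mu_1=\mu$. Let $\pi_i(s)$ and $z_i(s)$ be the quantities (12) for $\mu_s$. Then
$$\pi_i(s)=\omega_i-\frac{\omega_i}{1+r_is},\qquad\pi_i'(s)=\frac{\omega_ir_i}{(1+r_is)^2}. \tag{14}$$

As $s\to0$, the argument of each logarithm in (12) tends to
$$\frac{\mathbb P(U\supseteq T+i)}{\pi_i\,\mathbb P(U\supseteq T)\,d_i(T)}\in(0,\infty).$$
This limit equals one for $T=\emptyset$. The weights of the other terms are $O(s)$. Hence $z_i(0+)=0$.

Suppose $i\notin T$ and $T+i$ is independent. Let $\hat{\mathbf b}_i(T)$ be the normalized component of $\mathbf b_i$ orthogonal to the span of $T$, and put
$$\mathbf X_i(T)=\frac{\mu_s(T+i)}{\pi_i(s)\mu_s(T)}\,\hat{\mathbf b}_i(T)\hat{\mathbf b}_i(T)^{\top}.$$
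Otherwise put $\mathbf X_i(T)=\mathbf 0$. Expectations below are over $T=U_s$. In particular, $\mathbb E\operatorname{tr}\mathbf X_i=1$.

*Step 1: the derivative of $z_i$.* Regard the $\tau_k$ as independent variables and write $\partial_k=\tau_k\,\partial/\partial\tau_k$. For $k\notin T$, the mass $\mu_s(T+k)$ is proportional to $\tau_k$, while $\mu_s(T)+\mu_s(T+k)$ does not depend on $\tau_k$. Therefore
$$\partial_k\mu_s(T+k)=\mu_s(T+k),\qquad\partial_k\mu_s(T)=-\mu_s(T+k).$$
Write $z_i(s)=F_i/\pi_i(s)-\log\pi_i(s)$, where
$$F_i=\sum_{T\not\ni i}\mu_s(T+i)\log\frac{\mu_s(T+i)}{\mu_s(T)d_i(T)}.$$

For $k=i$, we have $\partial_i\pi_i(s)=\pi_i(s)$ and
$$\partial_iF_i=F_i+\pi_i(s)+\sum_{T\not\ni i}\frac{\mu_s(T+i)^2}{\mu_s(T)}.$$
Thus $\partial_iz_i=\pi_i(s)\,\mathbb E\langle\mathbf X_i,\mathbf X_i\rangle$.

For $k\ne i$, pair the terms of $F_i$ indexed by $T$ and $T+k$, where $i,k\notin T$ and $T+i$ is independent. If $T+k$ is dependent, the pair has derivative zero. Otherwise put
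$$a=\mu_s(T+i+k),\qquad b=\frac{\mu_s(T+i)\mu_s(T+k)}{\mu_s(T)},\qquad c=\big(\hat{\mathbf b}_i(T)^{\top}\hat{\mathbf b}_k(T)\big)^2 .$$
Since $d_i(T+k)=d_i(T)(1-c)$, applying $\partial_k$ to the pair gives
$$a\log\frac{a}{b(1-c)}-a+b\ \ge\ bc$$
by (7). If $c=1$, then $a=0$, the logarithmic term is absent, and equality holds. Summing over $T$ and using $\partial_k\pi_i(s)=0$ yields $\partial_kz_i\ge\pi_k(s)\,\mathbb E\langle\mathbf X_i,\mathbf X_k\rangle$.

Since $d/ds=\sum_k(\tau_k'/\tau_k)\partial_k$, we conclude that
$$z_i'(s)\ge\sum_k\pi_k'(s)\,\mathbb E\langle\mathbf X_i,\mathbf X_k\rangle. \tag{15}$$

*Step 2: the dimension constraint.* Put
$$\vartheta_i=\frac{r_i}{1+r_is},\qquad\mathbf Y_i=\frac{\omega_i}{1+r_is}\mathbf X_i,\qquad\mathbf Y=\sum_i\mathbf Y_i .$$
By (14), (15) and symmetrization in $i,k$,
$$\sum_i\frac{\omega_i}{r_i}z_i'(s)\ge\sum_{i,k}\frac{\vartheta_k}{\vartheta_i}\mathbb E\langle\mathbf Y_i,\mathbf Y_k\rangle=\mathbb E\|\mathbf Y\|_F^2+\sum_{i,k}\frac{(\vartheta_i-\vartheta_k)^2}{2\vartheta_i\vartheta_k}\mathbb E\langle\mathbf Y_i,\mathbf Y_k\rangle .$$
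Let $\mathbf\Pi$ project onto the orthogonal complement of the span of $U_s$. Since $\mathbf\Pi\mathbf Y=\mathbf Y$,
$$\|\mathbf Y\|_F^2=2\operatorname{tr}\mathbf Y-(M-|U_s|)+\|\mathbf Y-\mathbf\Pi\|_F^2 .$$
Taking expectations and using (14),
$$\mathbb E\|\mathbf Y\|_F^2=\sum_i\frac{\omega_i}{1+r_is}+\sum_i\omega_i-M+\mathbb E\|\mathbf Y-\mathbf\Pi\|_F^2 .$$
Define
$$\Phi(s)=\sum_i\frac{\omega_i}{r_i}\big(z_i(s)-\log(1+r_is)\big),$$
$$\mathcal R(s)=\mathbb E\|\mathbf Y-\mathbf\Pi\|_F^2+\sum_{i,k}\frac{(\vartheta_i-\vartheta_k)^2}{2\vartheta_i\vartheta_k}\mathbb E\langle\mathbf Y_i,\mathbf Y_k\rangle .$$
Every term of $\mathcal R$ is nonnegative, because the $\mathbf Y_i$ are positive semidefinite. We have shown that
$$\Phi'(s)\ge\sum_i\omega_i-M+\mathcal R(s). \tag{16}$$
Integrating from $\Phi(0+)=0$ gives
$$M-\sum_i\omega_i\ge-\Phi(1)+\int_0^1\mathcal R(s)\,ds, \tag{17}$$
which proves the proposition. □

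### 9.3 Proof of Lemma 3

*Proof.* Fix a nonzero column $i\in I_l$ and drop the level index. Let $Z_i$ be the determinant $Z$ with column $i$ removed, so that $Z=Z_i(1+\xi_i\delta_i)$. For $T\not\ni i$, put
$$\lambda(T)=\xi^T\det(\mathbf A_T^{\top}\mathbf A_T)/Z_i .$$
Adding column $i$ multiplies the Gram determinant by $\|\mathbf a_i\|_2^2d_i(T)$. Comparing coefficients of $\xi_i$ in Lemma 1 therefore gives
$$\sum_{T\not\ni i}\lambda(T)\|\mathbf a_i\|_2^2d_i(T)=\delta_i. \tag{18}$$
The pair $(\lambda,\delta_i)$ is independent of $\xi_i$. Averaging over $\xi_i$ first,
$$\mu(T)=\mathbb E[\lambda(T)\beta(\delta_i)],\qquad\mu(T+i)=\|\mathbf a_i\|_2^2d_i(T)\,\mathbb E[\lambda(T)\alpha(\delta_i)].$$
By (18), $\pi_i=\mathbb Eu(\delta_i)$. Applying the log-sum inequality for each $T$, and then (18), gives
$$\begin{aligned}\pi_iz_i&=\pi_i\log\frac{\|\mathbf a_i\|_2^2}{\pi_i}+\sum_{T\not\ni i}\|\mathbf a_i\|_2^2d_i(T)\,\mathbb E[\lambda(T)\alpha(\delta_i)]\log\frac{\mathbb E[\lambda(T)\alpha(\delta_i)]}{\mathbb E[\lambda(T)\beta(\delta_i)]}\\&\le\pi_i\log\frac{\|\mathbf a_i\|_2^2}{\pi_i}+\mathbb E[u(\delta_i)\log w(\delta_i)].\end{aligned}$$

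Now choose $i$ uniformly from the whole level, including its zero columns, and put $\delta=\delta_i$. By (9), Lemma 2 applies. It gives $\sum_i\pi_i\ge N_lu(t)$ and
$$\sum_i\mathbb E[u(\delta_i)\log w(\delta_i)]\le(1+\log w(t))\sum_i\pi_i-N_lu(t).$$
We have $N_lu(t)=\sum_iq_i$ and $\|\mathbf a_i\|_2^2w(t)=q_i(1+r)$. Hence
$$\sum_i\pi_i\big(z_i-\log(1+r)\big)\le-\sum_i\Big(\pi_i\log\frac{\pi_i}{q_i}-\pi_i+q_i\Big).$$
Inequality (7) finishes the proof. □

### 9.4 Proof of Lemma 4

*Proof.* If $m=1$, then $t=P=g$, and $k$ rows of the identity suffice.

Let $m<1$. Take $\mathbf O$ to be $k$ rows of a Haar orthogonal matrix, and put $\mathbf A=\sqrt g\,\mathbf O$. Let $\mathbf o$ be the first column of $\mathbf O$, and let $\mathbf C=\mathbf I-\mathbf o\mathbf o^{\top}$. The remaining columns form $\mathbf C^{1/2}\mathbf V$, where $\mathbf V$ has orthonormal rows. By right invariance, $\mathbf V$ is uniform and independent of $\mathbf o$. Put
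$$\mathbf R'=\big(\mathbf I+g\mathbf V\operatorname{diag}(\xi_2,\dots,\xi_n)\mathbf V^{\top}\big)^{-1},\qquad\tilde{\mathbf o}=\mathbf C^{-1/2}\mathbf o .$$
Since $\mathbf C^{-1}=\mathbf I+\tilde{\mathbf o}\tilde{\mathbf o}^{\top}$, the Sherman–Morrison formula gives
$$\delta_1=\frac{g\chi_1}{1+\chi_1},\qquad\chi_1=\tilde{\mathbf o}^{\top}\mathbf R'\tilde{\mathbf o}.$$
The direction of $\tilde{\mathbf o}$ is uniform and independent of $\mathbf R'$. Also, $\|\tilde{\mathbf o}\|_2^2\to m/(1-m)$ in probability, and $\mathbf 0\preceq\mathbf R'\preceq\mathbf I$. Finally, $\mathbf R-\mathbf R'$ has rank at most three and norm at most one. It follows that $\delta_1-\delta_*\to0$ in probability, where
$$\delta_*=\frac{g\chi}{1+\chi},\qquad\chi=\frac m{1-m}\cdot\frac{\operatorname{tr}\mathbf R}k .$$
By symmetry, for each $\varepsilon>0$, the fraction of indices with $|\delta_i-\delta_*|>\varepsilon$ tends to zero in probability.

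Let $f(\xi,s)=(1+g\xi)s/(1+\xi s)$. For $s\in[0,g]$, this increases in $s$ and lies in $[0,g]$. Its mean $h(s)+gu(s)$ is strictly increasing and equals $gm$ at $s=t\in(0,g)$. By (10),
$$\frac1n\sum_if(\xi_i,\delta_i)\to gm .$$
On the event $\delta_*>t+2\varepsilon$, the left side is at least $n^{-1}\sum_if(\xi_i,t+\varepsilon)$, up to an error that vanishes in probability. By the law of large numbers, this average has a limit greater than $gm$. So the event has probability tending to zero. The event $\delta_*<t-2\varepsilon$ is excluded in the same way.

Thus $\delta_1\to t$ in probability, and $\mathbb E\varphi(\delta_1)\to\varphi(t)$. By (9), some realization of $\mathbf O$ has the required error. □

### 9.5 Proof of Lemma 5

*Proof.* Here we do not rescale. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\mathbf v,\mathbf x,\mathbf e,\mathbf y)$ in the original and the modified model. Under $\mathbb P$, given $(\mathbf v,\mathbf x,\mathbf e)$, the noise is $\mathcal N(\mathbf 0,V\mathbf I)$, where
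$$V=\sigma_n^2+\sigma_E^2\|\mathbf x+\mathbf e\|_2^2,\qquad\mathbb EV=\sigma^2,\qquad\operatorname{Var}V=O(1/N).$$
Put $S=\sum_iv_i$, so that $\mathbb ES^2=O(N^2)$. Under $\mathbb Q$, the posterior law of $\mathbf x_{I_l}$ is Gaussian, with mean $\mathbf W\mathbf y$ and covariance $\mathbf C$. Both matrices depend only on $\mathbf v$. They satisfy
$$\sigma^2\|\mathbf W\|_F^2\le\operatorname{tr}\mathbf C\le S,\qquad\operatorname{tr}\mathbf C^2\le\sum_iv_i^2 .$$

Under $\mathbb P$, the estimator $\mathbf W\mathbf y$ has total error
$$\mathbb E\operatorname{tr}\mathbf C+\mathbb E\big[(V-\sigma^2)\|\mathbf W\|_F^2\big]=\mathbb E\operatorname{tr}\mathbf C+O(\sqrt N).$$
This proves one direction.

For the other, the inequality $a-1-\log a\le(a-1)^2/a$ gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac M2\,\mathbb E\Big[\frac V{\sigma^2}-1-\log\frac V{\sigma^2}\Big]\le\frac{M\operatorname{Var}V}{2\sigma_n^4}=O(1).$$
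For any estimator $\hat{\mathbf x}(\mathbf y,\mathbf v)$ and fixed $\varepsilon>0$, let
$$B=\big\{\|\mathbf x_{I_l}-\hat{\mathbf x}_{I_l}\|_2^2<\operatorname{tr}\mathbf C-\varepsilon N\big\}.$$
Anderson's and Chebyshev's inequalities give
$$\mathbb Q(B)\le\frac{2\,\mathbb E\operatorname{tr}\mathbf C^2}{\varepsilon^2N^2}=O(1/N).$$
By (8), $\mathbb P(B)\to0$. The total error under $\mathbb P$ is therefore at least
$$\mathbb E\operatorname{tr}\mathbf C-\varepsilon N-\mathbb E_{\mathbb P}[S\mathbf 1_B]=\mathbb E\operatorname{tr}\mathbf C-\varepsilon N-o(N).$$
All estimates are uniform in $\mathbf A$, and $\varepsilon$ is arbitrary. □

### 9.6 Proof of Proposition 1

*Proof.* Existence and uniqueness of $t_l$ were shown after (9). Levels with $P_l=0$ contribute nothing. Apply Proposition 4 to the law (13), with $r_i=r_l$ on $I_l$. Lemma 3 gives
$$\sum_i\omega_i\ge\sum_lN_lm_l(t_l,P_l),\qquad-\Phi(1)\ge\sum_l\frac{1+r_l}{r_l^2}\sum_{i\in I_l}(\sqrt{\pi_i}-\sqrt{q_i})^2 .$$
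Put $\Delta=M-\sum_lN_lm_l(t_l,P_l)$. By (17),
$$\Delta\ge M-\sum_i\omega_i\ge\sum_l\frac{1+r_l}{r_l^2}\sum_{i\in I_l}(\sqrt{\pi_i}-\sqrt{q_i})^2+\int_0^1\mathcal R(s)\,ds\ge0. \tag{19}$$
This proves (2). □

### 9.7 Proof of Proposition 2 and Corollary 1

*Proof.* By Lemma 5, we may take $\mathbf E=\mathbf 0$.

Suppose a sequence of matrices achieves the given point. Along a subsequence, its powers converge to $P_l'\le P_l$, and the numbers supplied by Proposition 1 converge to $t_l\le P_l'$. Then $\varphi_l(t_l)\le D_l$. The function $m_l$ is nonnegative, continuous where $t>0$, and zero at $t=0$, so it is lower semicontinuous. It is also nonincreasing in $P$. Hence (2) gives $\sum_l\nu_lm_l(t_l,P_l)\le\rho$.

Conversely, give zero columns to the levels with $t_l=0$. On each other level, use Lemma 4 with $k=\lfloor m_lN_l\rfloor$. In the direct sum of these blocks, the levels are observed independently. All three requirements therefore hold, which proves Proposition 2.

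The feasible set of (3) is compact, so the minimum is attained. The subsequence argument above gives the lower bound in Corollary 1, and the construction gives the upper bound. To meet the budgets exactly, reduce the block sizes in Lemma 4 by $o(N)$ and multiply the matrix by a suitable $c=1-o(1)$. Rescaling the estimator shows that this multiplies the error by at most $c^{-2}$.

Finally, consider a minimizer. At least one $t_l$ is positive. On each such level, the choices $P_l\ge t_l$ correspond to the choices $m_l\in(u_l,1]$ through
$$P_l=h_l+\frac{u_lh_l}{m_l-u_l}.$$
For fixed $(t_l)$, the $m_l$ must minimize $\sum_l\nu_lP_l$ subject to $\sum_l\nu_lm_l\le\rho$. Otherwise the saved power would allow a positive $t_l$ to increase at fixed $m_l$, reducing the error. The Karush–Kuhn–Tucker conditions of this convex problem give (4). □

### 9.8 Proof of Corollary 2

*Proof.* In this case $u_l(t)=p_ls_lt/(1+s_lt)$ and $t\varphi_l(t)=u_l(t)$. Consequently,
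$$\varphi_lh_l=u_l(1-u_l),\qquad\varphi_lP_l=\frac{u_l(1-u_l)m_l}{m_l-u_l}.$$

Fix a feasible allocation in (5). Choose $P_l$ proportional to $\sqrt{p_l(1-p_l)m_l/(m_l-p_l)}$, with $\sum_l\nu_lP_l=\mathcal P$. Let $t_l$ solve $P_l=h_lm_l/(m_l-u_l)$. As $\mathcal P\to\infty$, we have $t_l\to\infty$ and $u_l\to p_l$. This gives the upper bound in (5).

In particular, minimizers of (3) have error $O(1/\mathcal P)$, so they too have $u_l\to p_l$. Cauchy–Schwarz gives
$$\mathcal PD^*\ge\Big(\sum_l\nu_l\sqrt{\varphi_lP_l}\Big)^2 .$$
Passing to subsequences on which the $m_l$ converge proves (5). A limit $m_l=p_l$ is impossible, since it would make the right side diverge.

For a tight frame, take expectations in (10) and apply Lemma 2:
$$\sum_lN_l\big(h_l(t_l)+gu_l(t_l)\big)\le gM .$$
Since $gM\le\mathcal PN$ and $M\le\rho N$, every limit point as $N\to\infty$ satisfies
$$\sum_l\nu_lh_l\le\mathcal P\Big(1-\frac1\rho\sum_l\nu_lu_l\Big).$$
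Cauchy–Schwarz then gives
$$\mathcal P\sum_l\nu_l\varphi_l\ge\frac{\big(\sum_l\nu_l\sqrt{u_l(1-u_l)}\big)^2}{1-\rho^{-1}\sum_l\nu_lu_l}.$$
If the left side stays bounded along a sequence $\mathcal P\to\infty$, then $u_l\to p_l$. This proves (6).

For the last assertion, take
$$\nu_1=\varepsilon,\quad p_1=\tfrac12,\qquad\nu_2=1-\varepsilon,\quad p_2=\varepsilon^{3/2}.$$
For small $\varepsilon$, the allocation $m_1=\min\{1,(1+\gamma)/4\}$, $m_2=(\gamma-1)\varepsilon/4$ is feasible. It shows that (5) is at most $(1+o(1))\varepsilon^{3/2}$. The second summand alone gives the matching lower bound. The right side of (6) is $(1+o(1))\varepsilon^{3/2}\gamma/(\gamma-1)$. □

### 9.9 Proof of Proposition 3

*Proof.* By Lemma 5, take $\mathbf E=\mathbf 0$ and $\sigma=1$. Use the notation of Appendices 9.2 and 9.6, with the finite-$N$ values of $t_l,P_l,m_l,g_l,r_l$. These converge to the corresponding limits. The load is $r_l/(1+r_l)$, so the limits of the $r_l$ are finite, positive and distinct. By hypothesis, $\Delta=o(N)$.

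*Step 1: a small thinning parameter.* By (19), we can choose $s=s_N\to0$ with $\mathcal R(s)=o(N)$. Integrating (16) from $s$ to one, and using $\Phi(1)\le0$, gives $\Phi(s)\le\Delta$. Since $\sum_i\omega_i\le M$,
$$\sum_i\frac{\omega_i}{r_i}z_i(s)\le\Delta+sM=o(N). \tag{20}$$

Let $\mu_s^i(T)=\mu_s(T+i)/\pi_i(s)$ for $T\not\ni i$. This is a probability measure, and
$$z_i(s)=\mathrm{KL}(\mu_s^i\|\mu_s)+\mathbb E_{\mu_s^i}[-\log d_i].$$
Also,
$$\|\hat{\mathbf b}_i\hat{\mathbf b}_i^{\top}-\mathbf b_i\mathbf b_i^{\top}\|_*=2\sqrt{1-d_i}\le2\sqrt{-\log d_i}.$$
Pinsker's and Jensen's inequalities yield
$$\mathbb E\|\mathbf X_i-\mathbf b_i\mathbf b_i^{\top}\|_*\le\|\mu_s^i-\mu_s\|_1+2\,\mathbb E_{\mu_s^i}\sqrt{1-d_i}\le4\sqrt{z_i(s)}.$$
By Cauchy–Schwarz, (20) gives $\sum_i\omega_i\sqrt{z_i(s)}=o(N)$, and (19) gives $\sum_i|\pi_i-q_i|=o(N)$.

Put $\mathbf Z_l=\sum_{i\in I_l}\mathbf Y_i$. Since $(1+1/r_l)q_i\mathbf b_i\mathbf b_i^{\top}=\mathbf a_i\mathbf a_i^{\top}/g_l$, these estimates show that
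$$\mathbb E\big\|\mathbf Z_l-\mathbf A_{I_l}\mathbf A_{I_l}^{\top}/g_l\big\|_*=o(N).$$
Moreover, $\mathbb E\|\mathbf I-\mathbf\Pi\|_F^2=\mathbb E|U_s|=O(sN)$. The coefficients in $\mathcal R(s)$ between different levels are bounded away from zero. Hence some realization of $U_s$ satisfies, for all $l$ and all $k\ne l$,
$$\big\|\mathbf Z_l-\mathbf A_{I_l}\mathbf A_{I_l}^{\top}/g_l\big\|_*=o(N),\qquad\|\mathbf Y-\mathbf I\|_F^2=o(N),\qquad\langle\mathbf Z_k,\mathbf Z_l\rangle=o(N). \tag{21}$$

*Step 2: the projections.* Fix this realization. We have $\|\mathbf Z_l\|_F\le\|\mathbf Y\|_F=O(\sqrt N)$. Apply Hölder's inequality for Schatten norms, with exponents $4,2,4$, to $\mathbf Z_k^{1/2}(\mathbf Z_k^{1/2}\mathbf Z_l^{1/2})\mathbf Z_l^{1/2}$. For $k\ne l$, it gives
$$\|\mathbf Z_k\mathbf Z_l\|_*\le\big(\|\mathbf Z_k\|_F\,\langle\mathbf Z_k,\mathbf Z_l\rangle\,\|\mathbf Z_l\|_F\big)^{1/2}=o(N).$$
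Let $\mathbf H=\sum_{k=1}^Lk\mathbf Z_k$. Then
$$(\mathbf H-l\mathbf I)\mathbf Z_l=\sum_{k\ne l}(k-l)\mathbf Z_k\mathbf Z_l+l(\mathbf Y-\mathbf I)\mathbf Z_l$$
has nuclear norm $o(N)$.

Let $\mathbf\Pi_l$ be the spectral projection of $\mathbf H$ for $[l-\frac12,l+\frac12)$. These projections have mutually orthogonal ranges, and
$$\|(\mathbf I-\mathbf\Pi_l)\mathbf Z_l\|_*\le2\|(\mathbf H-l\mathbf I)\mathbf Z_l\|_*=o(N).$$
Finally,
$$\mathbf\Pi_l-\mathbf Z_l=\mathbf\Pi_l(\mathbf I-\mathbf Y)+\sum_{k\ne l}\mathbf\Pi_l(\mathbf I-\mathbf\Pi_k)\mathbf Z_k-(\mathbf I-\mathbf\Pi_l)\mathbf Z_l .$$
Each term has nuclear norm $o(N)$, using $\|\mathbf I-\mathbf Y\|_*\le\sqrt M\,\|\mathbf I-\mathbf Y\|_F$ for the first. Together with (21), this proves the proposition. □
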